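# A Short Proof of the Generalization Bound for Semi-dual Adversarial Neural Optimal Transport Solvers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimax solvers for optimal transport (OT) train a transport map and a dual potential against each other. Tarasov, Mokrov, Gazdieva, Burnaev and Korotin proved a generalization bound for the quadratic cost: with suitable neural networks, the error of the learned map is at most an arbitrarily small constant plus a multiple of two Rademacher complexities. We give a short proof of this theorem with the same assumption, the same constant and the same types of networks. Both approximating networks are written down explicitly from the maximizers in the convex conjugate at finitely many points. The proof needs no universal approximation theorem, no covering of a function class and no stability of maps with respect to potentials.

## 1 Introduction

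Many neural OT methods rewrite the semi-dual problem as a game between a potential and a map, and solve this game on samples (Makkuva et al., 2020; Rout et al., 2022). The statistical question is how far the resulting map is from the true OT map. For the quadratic cost, this is answered by the main theorem of Tarasov et al. (2026, Theorem 4.9).

Their proof passes through four intermediate theorems and sixteen auxiliary statements. Most of this work concerns approximation. The learned potential depends on the data, so the class of maps must contain a good response to *every* admissible potential. To arrange this, they cover the potentials in the Lipschitz norm, show that best responses are stable in that norm, and apply a universal approximation theorem at each center of the cover. The optimal potential is treated by a separate chain of smoothing and approximation steps.

We avoid this route. A good response only has to achieve nearly the best *value*, and for a convex potential this property survives averaging. It therefore suffices to compute best responses on a finite net of the source domain and average them locally. The same finitely many responses determine the approximating potential.

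**Contributions.** *First*, we reduce the error analysis to three comparisons with the empirical value of the game (Proposition 4.1). *Second*, we show that one ReLU architecture contains a good response to every continuous convex potential (Lemma 4.2). *Third*, we build the approximating potential directly as a CELU network (Lemma 4.3). These three statements give the theorem (Theorem 4.4), with explicit architectures that do not depend on the distributions. We also recover the rate in the sample sizes (Corollary 4.5) and obtain a version without strong convexity (Corollary 4.6).

**Notations.** The sets $\mathcal X,\mathcal Y\subset\mathbb R^D$ are convex, compact and contained in the Euclidean ball of radius $R\ge1$ about the origin. The distributions $p$ on $\mathcal X$ and $q$ on $\mathcal Y$ are absolutely continuous. We write $\|\cdot\|$ for the Euclidean norm and $t_+=\max(t,0)$. A *potential* is a continuous function on $\mathcal Y$, and a *map* is a measurable function $\mathcal X\to\mathcal Y$. A potential $\varphi$ is $\beta$-strongly convex if $\varphi-\frac\beta2\|\cdot\|^2$ is convex. Its conjugate is $\overline\varphi(x)=\max_{y\in\mathcal Y}\{\langle x,y\rangle-\varphi(y)\}$, and $T_\varphi(x)$ denotes a point where this maximum is attained.

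## 2 Background and object of study

**Semi-dual problem.** For a potential $\varphi$ and a map $T$, put

$$
\mathcal L(\varphi)=\int\overline\varphi\,dp+\int\varphi\,dq,\qquad
\mathcal L(\varphi,T)=\int\big[\langle x,T(x)\rangle-\varphi(T(x))\big]\,dp(x)+\int\varphi\,dq .
$$

Let $T^*$ be the OT map from $p$ to $q$ for the quadratic cost. By Brenier's theorem and Kantorovich duality (Santambrogio, 2015, Chapter 1), $\mathcal L(\cdot)$ has a convex minimizer $\varphi^*$, and its minimum is $\mathcal L^*=\int\langle x,T^*(x)\rangle\,dp(x)$. Since $T^*$ pushes $p$ to $q$,

$$
\mathcal L(\varphi,T^*)=\mathcal L^*\quad\text{for every potential }\varphi. \tag{1}
$$

**Rademacher complexity.** Let $\mathcal G$ be a uniformly bounded class of functions, let $\xi_1,\dots,\xi_n\sim\mu$ be i.i.d., and let $\sigma_i$ be independent uniform signs. Set $\mathcal R_{\mu,n}(\mathcal G)=\frac1n\mathbb E\sup_{g\in\mathcal G}\sum_i\sigma_ig(\xi_i)$. We use the symmetrization inequality (Shalev-Shwartz & Ben-David, 2014, Lemma 26.2). Applied to $\mathcal G$ and to $-\mathcal G$, which have equal complexities, it gives, for either fixed sign,

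$$
\mathbb E\sup_{g\in\mathcal G}\ \pm\Big(\int g\,d\mu-\frac1n\sum_{i}g(\xi_i)\Big)\le2\mathcal R_{\mu,n}(\mathcal G). \tag{2}
$$

**Object of study.** We observe $N$ i.i.d. samples from $p$ and $M$ from $q$. Let $\widehat{\mathcal L}(\varphi,T)$ be $\mathcal L(\varphi,T)$ with $p,q$ replaced by the empirical measures. Given a class $\mathcal F$ of potentials and a class $\mathcal T$ of maps, the solver returns

$$
\widehat\varphi\in\operatorname*{arg\,min}_{\varphi\in\mathcal F}\max_{T\in\mathcal T}\widehat{\mathcal L}(\varphi,T),\qquad
\widehat T\in\operatorname*{arg\,max}_{T\in\mathcal T}\widehat{\mathcal L}(\widehat\varphi,T). \tag{3}
$$

We bound $\mathbb E\|\widehat T-T^*\|^2_{L^2(p)}$ through the complexities of $\mathcal F$ and of

$$
\mathcal H=\{x\mapsto\langle x,T(x)\rangle-\varphi(T(x)):\ \varphi\in\mathcal F,\ T\in\mathcal T\}.
$$

For abstract classes we make the usual conventions: $\mathcal F$ is uniformly bounded, suprema are measurable, and the optimizers in (3) exist and are chosen measurably. The network classes below depend continuously on parameters in compact sets, so these requirements can be met. Ties in (3) may be broken by any measurable rule.

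## 3 Related Works

**Minimax semi-dual OT.** The theorem proved here is due to Tarasov et al. (2026), and theirs is the only earlier proof we know. Bounding the error of a map by duality gaps goes back to Makkuva et al. (2020) and Rout et al. (2022). Our inequality (6) is the form of that bound used by Tarasov et al., and we rederive it. They also use identity (1), whose role is emphasized by Selitskiy & Millard (2026) in a study of deterministic stability.

**Other estimators.** Hütter & Rigollet (2021) obtain sharp rates when the map is the gradient of the estimated potential. Kim, Kong & Kim (2026) do so for neural regression on a discrete OT plan. These results do not concern the solver (3).

**Approximation tools.** Gluing pointwise choices by a partition of unity is the classical device of selection theory (Michael, 1956; Cellina, 1969). Interpolation of optimizers is also standard in parametric convex programming (Bemporad & Filippi, 2006); see Bae, Kim & Kim (2023) for a neural version. Chen, Shi & Zhang (2019) represent a maximum of affine functions by an input convex neural network (ICNN; Amos et al., 2017) with one ReLU per layer. Tarasov et al. add a quadratic term to this network and replace ReLU by a rescaled CELU. We use the same architecture. Our contribution is to combine these elementary tools so that the function-space arguments become unnecessary.

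## 4 Theoretical Results

We reduce the theorem to two approximation properties (§4.1), verify them for explicit networks (§4.2), and conclude (§4.3). The remaining proofs are in Appendix A.

### 4.1 Error decomposition

**Proposition 4.1 (Error decomposition).** *Let $\mathcal F$ consist of $\beta$-strongly convex potentials. Suppose that for some $\eta\ge0$:*

*(a) for every $\varphi\in\mathcal F$ there is $T\in\mathcal T$ with $\mathcal L(\varphi)\le\mathcal L(\varphi,T)+\eta$;*

*(b) there is $\psi\in\mathcal F$ with $\mathcal L(\psi)\le\mathcal L^*+\eta$.*

*Then*

$$
\mathbb E\|\widehat T-T^*\|^2_{L^2(p)}\le\frac{12\eta}{\beta}+\frac{32}{\beta}\big(\mathcal R_{p,N}(\mathcal H)+\mathcal R_{q,M}(\mathcal F)\big).
$$

### 4.2 Bounds on the Approximation Errors

Fix $\beta>0$ and $\delta\in(0,1]$. Choose $c_1,\dots,c_K\in\mathcal X$ so that every $x\in\mathcal X$ satisfies $\|x-c_k\|_1\le\delta$ for some $k$. Put $B=6(1+\beta)R^2/\delta$. In both classes below, all scalar weights and biases lie in $[-B,B]$.

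**The class $\mathcal T$** consists of the ReLU multilayer perceptrons (MLPs) $\mathbb R^D\to\mathbb R^D$ with three hidden layers of widths $2DK,K,K$, followed by the Euclidean projection onto $\mathcal Y$.

**The class $\mathcal F$** consists of the functions $z_{K+1}(y)+\frac\beta2\|y\|^2$, where $z_{K+1}$ is an ICNN of width one:

$$
z_0=0,\qquad z_k(y)=s\big(w_kz_{k-1}(y)+\langle a_k,y\rangle+b_k\big),\quad w_k\ge0,\quad k=1,\dots,K+1. \tag{4}
$$

Here $s$ is the CELU activation: $s(t)=t$ for $t\ge0$ and $s(t)=e^t-1$ for $t<0$. It is convex and nondecreasing, so all members of $\mathcal F$ are $\beta$-strongly convex.

These are the network types prescribed by Tarasov et al. (2026, Proposition 4.4 and Remark 4.5).

**Lemma 4.2 (Inner approximation).** *For every convex potential $\varphi$ there is $T\in\mathcal T$ with $\mathcal L(\varphi)\le\mathcal L(\varphi,T)+4R\delta$.*

**Lemma 4.3 (Outer approximation).** *For every $\beta$-strongly convex potential $\varphi$ there is $\psi\in\mathcal F$ with $\mathcal L(\psi)\le\mathcal L(\varphi)+3R\delta$.*

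### 4.3 Bound on the Generalization Error

**Theorem 4.4 (Tarasov et al., 2026, Theorem 4.9).** *Given $\beta,\varepsilon>0$, let $\mathcal F,\mathcal T$ be the network classes of §4.2 with $\delta=\min\{1,\beta\varepsilon/(48R)\}$. They depend only on $\varepsilon$, $\beta$ and the domains. If the optimal potential $\varphi^*$ is $\beta$-strongly convex, then for all $N,M\ge1$,*

$$
\mathbb E\|\widehat T-T^*\|^2_{L^2(p)}\le\varepsilon+\frac{32}{\beta}\big(\mathcal R_{p,N}(\mathcal H)+\mathcal R_{q,M}(\mathcal F)\big). \tag{5}
$$

*Proof.* Apply Proposition 4.1 with $\eta=4R\delta$, so that $12\eta/\beta\le\varepsilon$. Lemma 4.2 gives (a), and Lemma 4.3 with $\varphi=\varphi^*$ gives (b). ∎

The same proof applies to any larger classes of $\beta$-strongly convex potentials and of maps, such as wider networks. The next statement recovers Corollary 4.10 of the original paper.

**Corollary 4.5 (Rate in the sample sizes).** *In Theorem 4.4, the right-hand side of (5) is at most $\varepsilon+C(N^{-1/2}+M^{-1/2})$, where $C$ depends only on $\varepsilon$, $\beta$ and the domains.*

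Strong convexity of $\varphi^*$ was used only to check (b). Tarasov et al. (2026, Appendix B) suggest that it may be unavoidable: making $\varphi^*$ strongly convex costs $O(\beta)$ in the objective, and this cost is then divided by $\beta$. The cost is in fact $o(\beta)$, which gives the following supplement.

**Corollary 4.6 (General potentials).** *Let $p,q$ be any absolutely continuous distributions on $\mathcal X,\mathcal Y$, and let $\varepsilon>0$. There is $\beta_0=\beta_0(p,q,\varepsilon)>0$ such that the classes of Theorem 4.4 satisfy (5) for all $\beta\in(0,\beta_0]$ and all $N,M\ge1$.*

## 5 Discussion

The proof of Theorem 4.4 imports only OT duality and symmetrization, both of which the original proof also uses. The main saving comes from Lemma 4.2. It holds for all convex potentials at once, so the class of maps no longer has to be adapted to the class of potentials. Lemma 4.3 compares conjugates only at the points $c_k$, so it needs neither smoothing nor a Lipschitz bound on $\varphi^*$.

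*Limitations.* Like the original theorem, ours concerns the quadratic cost and exact solutions of (3). For fixed domains the net has size $K$ of order $\delta^{-D}$, and we do not claim optimal network sizes or rates. Corollary 4.6 gives no quantitative bound on $\beta_0$.

## A Proofs

Theorem 4.4 needs only the following standard facts and §§A.1–A.3. Define the Fenchel–Young gap

$$
G_\varphi(x,y)=\overline\varphi(x)+\varphi(y)-\langle x,y\rangle .
$$

It is nonnegative and vanishes at $y=T_\varphi(x)$. Moreover:

**(G1)** By definition, $\int G_\varphi(x,T(x))\,dp(x)=\mathcal L(\varphi)-\mathcal L(\varphi,T)$. In particular, $\mathcal L(\varphi,T)\le\mathcal L(\varphi)$.

**(G2)** The function $\overline\varphi$ is a maximum of $R$-Lipschitz functions, so it is $R$-Lipschitz. Hence $G_\varphi$ is $2R$-Lipschitz in $x$.

**(G3)** If $\varphi$ is $\beta$-strongly convex, then $G_\varphi(x,y)\ge\frac\beta2\|y-T_\varphi(x)\|^2$. Indeed, for $u=T_\varphi(x)$ and $t\in(0,1)$,

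$$
0\le G_\varphi\big(x,(1-t)u+ty\big)\le t\,G_\varphi(x,y)-\tfrac\beta2t(1-t)\|y-u\|^2 .
$$

Divide by $t$ and let $t\to0$.

### A.1 Proof of Proposition 4.1

By (G3) and the inequality $\|y-y'\|^2\le2\|y-u\|^2+2\|y'-u\|^2$, we have $\frac\beta4\|y-y'\|^2\le G_{\widehat\varphi}(x,y)+G_{\widehat\varphi}(x,y')$. Put $y=\widehat T(x)$ and $y'=T^*(x)$, and integrate using (G1) and (1):

$$
\tfrac\beta4\|\widehat T-T^*\|^2_{L^2(p)}\le2\mathcal L(\widehat\varphi)-\mathcal L(\widehat\varphi,\widehat T)-\mathcal L^*. \tag{6}
$$

Let $U=\sup(\mathcal L-\widehat{\mathcal L})$ and $V=\sup(\widehat{\mathcal L}-\mathcal L)$, with both suprema over $\mathcal F\times\mathcal T$. We compare each term on the right of (6) with the empirical value $v=\widehat{\mathcal L}(\widehat\varphi,\widehat T)$:

$$
\begin{aligned}
\mathcal L(\widehat\varphi)&\le\sup_{T\in\mathcal T}\mathcal L(\widehat\varphi,T)+\eta\le v+U+\eta
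&&\text{by (a) and optimality of }\widehat T,\\
v&\le\mathcal L(\widehat\varphi,\widehat T)+V
&&\text{by definition of }V,\\
v&\le\max_{T\in\mathcal T}\widehat{\mathcal L}(\psi,T)\le\mathcal L(\psi)+V\le\mathcal L^*+V+\eta
&&\text{by optimality of }\widehat\varphi\text{, (G1) and (b).}
\end{aligned}
$$

Add twice the first line to the other two. The value $v$ cancels, so the right-hand side of (6) is at most $3\eta+2U+2V$.

The difference $\mathcal L-\widehat{\mathcal L}$ is the sum of the sampling errors of a function in $\mathcal H$ and a function in $\mathcal F$. By (2), each of $\mathbb EU$ and $\mathbb EV$ is therefore at most $2\mathcal R_{p,N}(\mathcal H)+2\mathcal R_{q,M}(\mathcal F)$. Take expectations and multiply by $4/\beta$. ∎

### A.2 Proof of Lemma 4.2

Put $u_k=T_\varphi(c_k)$ and $r_0=1$. For $k=1,\dots,K$ define

$$
g_k(x)=\big(2-\|x-c_k\|_1/\delta\big)_+,\qquad
r_k=(1-g_1-\dots-g_k)_+,\qquad
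\lambda_k=r_{k-1}-r_k\ge0 .
$$

At each $x\in\mathcal X$ some $g_k(x)$ is at least $1$. Hence $r_K(x)=0$ and $\sum_k\lambda_k(x)=1$. If $\lambda_k(x)>0$, then $g_k(x)>0$, so $\|x-c_k\|\le\|x-c_k\|_1<2\delta$.

Set $T(x)=\sum_k\lambda_k(x)u_k\in\mathcal Y$. By convexity of $G_\varphi$ in $y$, the equality $G_\varphi(c_k,u_k)=0$ and (G2),

$$
G_\varphi(x,T(x))\le\sum_k\lambda_k(x)\,G_\varphi(x,u_k)\le\sum_k\lambda_k(x)\,2R\|x-c_k\|\le4R\delta .
$$

Integrating and using (G1) gives the stated inequality.

To see that $T\in\mathcal T$, let the first hidden layer compute the $2DK$ numbers $(\pm(x-c_k)_j)_+$. For fixed $k$, their sum is $\|x-c_k\|_1$. The second layer computes the $g_k$, and the third computes the $r_k$. On $\mathcal X$ the output is $T=u_1+\sum_{k<K}r_k(u_{k+1}-u_k)$, which the projection leaves unchanged. All parameters have absolute value at most $\max(2R,1/\delta)\le B$. ∎

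### A.3 Proof of Lemma 4.3

Adding a constant to $\varphi$ does not change $\mathcal L(\varphi)$, so assume $\overline\varphi(c_1)=-(1+\beta)R^2$. Again put $u_k=T_\varphi(c_k)$, and define the affine functions

$$
\ell_k(y)=\langle c_k-\beta u_k,y\rangle+\tfrac\beta2\|u_k\|^2-\overline\varphi(c_k).
$$

The normalization gives $\ell_1\ge0$ on $\mathcal Y$. By (G2), $|\overline\varphi(c_k)|\le(3+\beta)R^2$, so all coefficients of $\ell_k$ have absolute value at most $3(1+\beta)R^2=B\delta/2$. By (G3) at $x=c_k$,

$$
\ell_k(y)+\tfrac\beta2\|y\|^2=\langle c_k,y\rangle-\overline\varphi(c_k)+\tfrac\beta2\|y-u_k\|^2\le\varphi(y). \tag{7}
$$

*The network.* Form an approximate running maximum:

$$
f_1=\ell_1,\qquad f_k=\ell_k+\delta\,s\big((f_{k-1}-\ell_k)/\delta\big),\quad k=2,\dots,K .
$$

Since $\max(t,-1)\le s(t)\le\max(t,0)$, we have $\max(f_{k-1},\ell_k-\delta)\le f_k\le\max(f_{k-1},\ell_k)$. Thus, on $\mathcal Y$,

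$$
\max_k\ell_k-\delta\le f_K\le\max_k\ell_k,\qquad f_K\ge\ell_1\ge0. \tag{8}
$$

The functions $z_k=(f_k-\ell_k)/\delta$ for $k\le K$, together with $z_{K+1}=f_K$, satisfy

$$
z_1=s(0),\qquad z_k=s\Big(z_{k-1}+\frac{\ell_{k-1}-\ell_k}{\delta}\Big)\quad(2\le k\le K),\qquad z_{K+1}=s(\delta z_K+\ell_K).
$$

The last equality holds because $f_K\ge0$. This is a network (4) with parameters in $[-B,B]$, so $\psi=f_K+\frac\beta2\|\cdot\|^2$ belongs to $\mathcal F$.

*Its objective value.* By (7) and (8), for all $k$ and all $y\in\mathcal Y$,

$$
\langle c_k,y\rangle-\overline\varphi(c_k)-\delta\le\psi(y)\le\varphi(y).
$$

The left inequality says that $\overline\psi(c_k)\le\overline\varphi(c_k)+\delta$. Both conjugates are $R$-Lipschitz, so $\overline\psi\le\overline\varphi+\delta+2R\delta\le\overline\varphi+3R\delta$ on $\mathcal X$. Integrate this against $p$, integrate $\psi\le\varphi$ against $q$, and add. ∎

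### A.4 Proofs of Corollaries 4.5 and 4.6

*Proof of Corollary 4.5.* We use the following case of the vector contraction inequality of Maurer (2016). If $F_1,\dots,F_n$ are $\Lambda$-Lipschitz real functions on a bounded set $\Theta\subset\mathbb R^d$, and $\sigma_i,\sigma_{ij}$ are independent uniform signs, then

$$
\mathbb E\sup_{\theta\in\Theta}\sum_i\sigma_iF_i(\theta)\le\sqrt2\,\Lambda\,\mathbb E\sup_{\theta\in\Theta}\sum_{i,j}\sigma_{ij}\theta_j .
$$

For $\Theta\subset[-B,B]^d$, the right-hand side is at most $\sqrt2\,\Lambda Bd\sqrt n$.

Let $\theta$ collect the $d$ parameters of both networks. The members of $\mathcal F$ and $\mathcal H$ are compositions of locally Lipschitz functions of $\theta$ and the input, and both range over compact sets. They are therefore $\Lambda$-Lipschitz in $\theta$, uniformly in the input, with $\Lambda$ depending only on the classes. Conditioning on the samples gives $\mathcal R_{p,N}(\mathcal H)\le\sqrt2\Lambda Bd/\sqrt N$ and $\mathcal R_{q,M}(\mathcal F)\le\sqrt2\Lambda Bd/\sqrt M$. ∎

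*Proof of Corollary 4.6.* Let $\varphi^*$ be a convex optimal potential. Put $\varphi_\beta=\varphi^*+\frac\beta2\|\cdot\|^2$ and $S_\beta=T_{\varphi_\beta}$. The map $S_\beta$ is continuous, since the maximizer is unique and $\mathcal Y$ is compact. By (G1), and since $T^*$ pushes $p$ to $q$,

$$
\mathcal L(\varphi_\beta)=\mathcal L(\varphi_\beta,S_\beta)=\mathcal L(\varphi^*,S_\beta)+\tfrac\beta2\rho(\beta)\le\mathcal L^*+\tfrac\beta2\rho(\beta),
\qquad \rho(\beta)=\int\big(\|T^*\|^2-\|S_\beta\|^2\big)\,dp .
$$

By (1) and (G1), $T^*(x)$ is a zero of $G_{\varphi^*}(x,\cdot)$ for $p$-almost every $x$. Every such zero is a subgradient of $\overline{\varphi^*}$ at $x$, and this convex function is differentiable almost everywhere. So $T^*(x)$ is the only zero for $p$-almost every $x$.

The definition of $S_\beta$ gives $G_{\varphi^*}(x,S_\beta(x))\le\beta R^2/2$. By compactness, $S_\beta(x)\to T^*(x)$ as $\beta\to0$ for $p$-almost every $x$. Bounded convergence then yields $\rho(\beta)\to0$.

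For all sufficiently small $\beta$ we thus have $\delta=\beta\varepsilon/(48R)$ and $\rho(\beta)\le\varepsilon/24$, so $\mathcal L(\varphi_\beta)\le\mathcal L^*+R\delta$. Lemma 4.3 applied to $\varphi_\beta$ gives (b) with $\eta=4R\delta$, and Lemma 4.2 gives (a). Proposition 4.1 yields (5). ∎
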